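\documentclass[preprint,10pt,3p]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iso}{\#_0}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{The equivalence classes of smooth Deep Neural Networks have polynomial complexity after a relative perturbation of the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A smooth neural network pulls the metric of its output space back to a singular metric on its input space, whose equivalence classes are the connected components of the level sets. For the sigmoid and similar activations, the general bounds on the number and on the topology of these classes are exponential in the square of the number of neurons. We prove a polynomial bound at every fixed depth and input dimension. Take a network with $d$ inputs, $L$ hidden layers of width at most $n$ and arbitrary real weights, and change each weight by an independent uniform relative error of size $\delta$. Then the expected sum of the Betti numbers of a level set in $\R^d$ is at most $C(n^{d+5}/\delta)^{dL}$, where $C$ does not depend on the weights, on $n$ or on $\delta$. The result holds for every smooth activation definable in an o-minimal structure, and for all levels at once when the output is scalar. We show that the exponent must grow linearly with the depth, and that without the perturbation no polynomial bound holds. We also bound the size of the space of classes, their total curvature and the volume of their neighbourhoods, and we obtain a depth separation with no restriction on the magnitude of the weights.
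\end{abstract}

\begin{highlights}
\item At fixed depth and input dimension, perturbed networks have level sets of polynomial complexity
\item The weights and the inputs are unbounded, and the activation is any smooth definable function
\item For the sigmoid, the exponent grows linearly with the depth
\item With three hidden layers, the perturbation cannot be removed
\end{highlights}

\begin{keyword}
Deep Learning\sep Degenerate metrics\sep Level sets\sep Betti numbers\sep O-minimal structures\sep Smoothed analysis
\end{keyword}

\end{frontmatter}

\section{Introduction}

A Deep Neural Network describes its data by deciding which inputs are to be treated alike. Building on the Riemannian point of view of \cite{HaRa17}, Benfenati and Marta \cite{BeMa1} gave this remark a geometric form. They regard a network as a sequence of smooth maps
\begin{equation}\label{eq:sequence}
\R^{d}\xrightarrow{\ \Lambda_1\ }\R^{n_1}\xrightarrow{\ \Lambda_2\ }\cdots\xrightarrow{\ \Lambda_L\ }\R^{n_L}\xrightarrow{\ \Lambda_{L+1}\ }\R^{m}
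\end{equation}
and pull the metric of the last space back to the first one. The null curves of the resulting singular metric sweep out the connected components of the level sets of the network. These are its equivalence classes, and the algorithm of \cite{BeMa2} explores them one at a time. This leaves a basic quantitative problem: how many classes share the same output, how complicated are they, and how does the answer depend on the width and on the depth?

The same problem underlies the comparison between shallow and deep classifiers begun by Bianchini and Scarselli \cite{BiSc14}, who measure a decision region by the sum of its Betti numbers. For piecewise linear activations the picture is well understood: in fixed input dimension the complexity is polynomial in the width, with an exponent proportional to the depth \cite{MPCB14,Te16,ErGr24}. The proofs cut the input space into regions on which the network is algebraic, so they do not apply to the sigmoid, the hyperbolic tangent or the softplus. For these activations the bounds of \cite{BiSc14,Gh26} come from Khovanskii's theory \cite{Kh91}, and contain a factor exponential in the square of the number of neurons. Lezeau and Lotz \cite{LeLo26} obtained polynomial bounds on neighbourhoods of the decision boundary for one hidden sigmoid layer with rational weights of bounded height, and conjectured an extension to every fixed depth. For a general activation, o-minimality gives finiteness for each architecture (see e.g.\ \cite{Kr26}), but no rate of growth in the width.

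There is a reason for this difficulty. With exactly tuned weights, a sigmoid network of small depth imitates any sum of products of sparse polynomials. Koiran's real $\tau$-conjecture \cite{Ko11} predicted that such sums have polynomially many real roots, and it has recently been disproved \cite{Tau26}. As we check in Subsection~\ref{sub:worst}, it follows that the piecewise linear picture is false for sigmoid networks in the worst case.

In this paper we show that the picture becomes true once the weights are known only up to a relative error. Let the widths in \eqref{eq:sequence} be at most $n$. Let each weight and bias be drawn independently and uniformly from an arbitrary interval whose length is at least $\delta$ times the largest absolute value in it. Our main result, Theorem~\ref{thm:main}, states that the network map $\NN$ satisfies
\begin{equation}\label{eq:intro}
\E\; b\big(\NN^{-1}(y)\big)\le C\left(\frac{n^{d+5}}{\delta}\right)^{dL}\qquad\text{for every }y\in\R^m,
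\end{equation}
where $b$ is the sum of the Betti numbers and $C$ depends only on $d$, $m$, $L$ and the activations. When $m=1$, the supremum over $y$ can be taken inside the expectation. The level set is taken in the whole of $\R^d$ and may be singular. The weights may have arbitrary and unrelated magnitudes, and the activations are any smooth functions definable in an o-minimal structure. We also construct sigmoid networks with at least $(n/4d)^{d(L-1)}$ classes in one level set, which keep that many when each weight is multiplied by any factor between $1$ and $2$. Thus, in fixed input dimension, the exponent in \eqref{eq:intro} has the right order of growth in $L$.

Estimate \eqref{eq:intro} is a smoothed analysis in the sense of Spielman and Teng \cite{SpTe04}. The closest earlier results concern random fewnomial systems \cite{BET19}, random sums of products of sparse polynomials in one variable \cite{BrBu20}, and the linear regions of random ReLU networks \cite{HaRo19}. Like them, and like \cite{EdKo95}, we write an expected number of solutions as an integral. The new step removes one whole layer, without any knowledge of the complexity of the layers above it. We cut the domain into polynomially many pieces, on each of which every neuron of the layer is governed by $d+1$ of its inputs. These are selected by the classical maximal volume principle, as in the barycentric spanners of \cite{AwKl08}. The area formula then compares the network with one in which the other inputs are absent, at the price of replacing the domain by another set of dimension at most $d$. After all the layers have been removed, the remaining problem has a complexity independent of the width.

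Section~\ref{sec:prelim} collects the tools from tame geometry and Morse theory. Section~\ref{sec:framework} describes the networks and the perturbations, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:applications} contains the geometric consequences, the lower bound and the failure in the worst case.
\medskip

\paragraph{Notations.} We write $b_i(X)$ for the $i$-th Betti number of $X$ over a fixed field and $b(X)=\sum_i b_i(X)$. The number of isolated points of $X$ is $\iso X$. The closed ball of radius $R$ about the origin of $\R^d$ is $D_R$. The $1$-jet of a function $f$ on $\R^d$ is $j^1f=(f,\nabla f)\in\R^{d+1}$, and the jet of a vector-valued map is taken componentwise. The value of the constant $C$ may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notions in tame geometry}

We fix an o-minimal structure on the real field, and the word \emph{definable} always refers to it. We refer to \cite{vdD98,Co00} for the general theory. A \emph{definable family} is the collection of the fibers $X_p=\{x : (p,x)\in X\}$ of one definable set $X$.

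\begin{definition}
A collection of sets is \emph{tame} if it is contained in a finite union of definable families.
\end{definition}

Suppose that a set is described by one of finitely many first order formulas, in terms of a bounded number of members of a tame collection and of a bounded number of real parameters. Then all the sets obtained in this way form again a tame collection. The values of the parameters play no role here, and this is why our constants will not depend on the weights.

\begin{example}
The sigmoid, the hyperbolic tangent, the softplus and the SiLU are definable in the real exponential field, which is o-minimal \cite{Wi96}. Its Pfaffian closure is o-minimal \cite{Sp99} and also defines the GELU and the arctangent.
\end{example}

We use the following standard facts \cite{vdD98,Co00}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:cells} A definable set is a finite disjoint union of connected $\mathcal C^1$ cells, on which finitely many given definable functions are $\mathcal C^1$. A cell of dimension $k$ is mapped injectively to $\R^k$ by a coordinate projection. For the members of a tame collection, the cells can be chosen bounded in number and from a tame collection. In particular $\iso$ is bounded on a tame collection.
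\item\label{F:dim} Definable maps do not increase dimension. If $\dim B\le d$ and $\rho:B\to\R^k$ is definable, with $k\le d$, then $\dim\rho^{-1}(c)\le d-k$ for almost every $c$.
\item\label{F:hardt} (Hardt triviality.) If $\Psi:Y\to\R^M$ is continuous and definable, then almost every $c\in\R^M$ has a neighbourhood $U$ such that $\Psi^{-1}(U)$ is definably homeomorphic, over $U$, to $U\times\Psi^{-1}(c)$.
\item\label{F:retract} If $X\subset\R^d$ is closed and definable, the inclusion $X\cap D_R\subset X$ is a homotopy equivalence for large $R$. A continuous definable function $f$ on a compact set is piecewise linear in a suitable triangulation. Hence $\{f\le s\}\subset\{f\le s+\eta\}$ is a homotopy equivalence for small $\eta>0$.
\item\label{F:meas} In a definable family, $\iso X_p$ and $b(X_p)$ are definable, hence measurable, functions of $p$.
\end{enumerate}

Given subsets $X_1,\dots,X_N$ of $B$, the \emph{pattern} of a point $p\in B$ is the set $\{k : p\in X_k\}$.

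\begin{lemma}\label{lem:patterns}
For every tame collection $\mathcal F$ and every $d$ there is $C$ with the following property. If $B\in\mathcal F$ has dimension at most $d$ and $X_1,\dots,X_N\in\mathcal F$ are subsets of $B$, with $N\geq1$, then the points of $B$ have at most $CN^d$ distinct patterns.
\end{lemma}
\begin{proof}
For $B=\R^d$ this is the known bound on arrangements in an o-minimal structure \cite{Ba10,JoLa10}. In general, use \ref{F:cells} to split $B$ into a bounded number of cells and to project each of them injectively into $\R^d$. The projections of the parts of the $X_k$ lying in a cell form a tame collection.
\end{proof}

\subsection{Counting points and Betti numbers}

We need a form of the area formula which does not require any transversality. Let $Y$ be a definable set, and let $Y_{[M]}$ be the set of the points at which $Y$ has local dimension exactly $M$. It is definable and has dimension at most $M$. The integral over $Y_{[M]}$ of the absolute value of a definable $M$-form is the sum of its integrals over the $M$-dimensional cells of a decomposition as in \ref{F:cells}.

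\begin{lemma}\label{lem:area}
For every continuous definable map $\Psi:Y\to\R^M$,
\[
\int_{\R^M}\iso\Psi^{-1}(c)\,dc=\int_{Y_{[M]}}|d\Psi_1\wedge\dots\wedge d\Psi_M| .
\]
\end{lemma}
\begin{proof}
Let $c$ be as in \ref{F:hardt}. At a point of $\Psi^{-1}(c)$, the local dimension of $Y$ is $M$ plus the local dimension of the fiber. So the isolated points of the fiber are exactly its points in $Y_{[M]}$. Decompose $Y_{[M]}$ into cells on which $\Psi$ is $\mathcal C^1$. The cells of dimension less than $M$ have images of measure zero, and on the others we apply the usual area formula.
\end{proof}

Note that the domain of integration on the right does not depend on $\Psi$. This will allow us to compare the fibers of different maps on the same set.

Let $f$ be a smooth function on $\R^d$. We denote by $c_R(f)$ the number of critical points of $f$ in $D_R$, plus the number of critical points of $f|_{\partial D_R}$. We say that $f$ is \emph{Morse on $D_R$} if all these points are non-degenerate and $\nabla f\ne0$ on $\partial D_R$. By Sard's theorem, $f(x)+\zeta\cdot x$ is Morse on $D_R$ for almost every $\zeta\in\R^d$. If $f$ is Morse on $D_R$, the Morse inequalities for manifolds with boundary \cite{GoMa88} give
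\begin{equation}\label{eq:morse}
b\big(\{f\le t\}\cap D_R\big)\le c_R(f)
\end{equation}
for all but finitely many $t$.

\section{A framework for networks with imprecise weights}\label{sec:framework}

\subsection{General assumptions}

\begin{definition}[Smooth neural network]
A smooth neural network with $L\ge1$ hidden layers and width at most $n$ is a sequence \eqref{eq:sequence} with $n_1,\dots,n_L\le n$ and
\[
\Lambda_l(y)_i=\sigma_l\Big(\sum_j A^{(l)}_{ij}y_j+\beta^{(l)}_i\Big),
\]
where $\sigma_{L+1}$ is the identity. We put $n_{L+1}=m$ and $\NN=\Lambda_{L+1}\circ\dots\circ\Lambda_1$. The weights $A^{(l)}_{ij}$ and the biases $\beta^{(l)}_i$ are the \emph{parameters}, and the argument of $\sigma_l$ is the \emph{pre-activation} of the neuron.
\end{definition}

\begin{assumption}\label{as:activation}
The activations $\sigma_1,\dots,\sigma_L:\R\to\R$ are smooth and definable.
\end{assumption}

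Unlike \cite{BeMa1}, we make no hypothesis on the ranks of the matrices. The activations and the integers $d$, $m$, $L$ are fixed from now on, and all constants may depend on them.

A curve is null for the pullback of a Riemannian metric of $\R^m$ exactly when $\NN$ is constant along it. Since the level sets of $\NN$ are definable, two points are joined by a piecewise $\mathcal C^1$ null curve exactly when they lie in the same connected component of a level set. Following \cite[Section 5.1]{BeMa1}, we call these components the \emph{equivalence classes} of the network. Thus $b_0(\NN^{-1}(y))$ is the number of classes with output $y$, and $b(\NN^{-1}(y))$ is their total topological complexity.

\subsection{Boxes of parameters}

\begin{definition}
Let $0<\delta\le1$. A \emph{$\delta$-box} is a product of compact intervals $I$, one for each parameter under consideration, each of length $|I|\ge\delta\max_{t\in I}|t|$.
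\end{definition}

The interval $\{0\}$ is allowed, so that absent connections may remain absent.

\begin{assumption}\label{as:box}
The parameters of $\Lambda_1$ are fixed and arbitrary. The parameters of $\Lambda_2,\dots,\Lambda_{L+1}$ are uniformly distributed in a $\delta$-box.
\end{assumption}

Our bounds are uniform in $\Lambda_1$, so they remain true if $\Lambda_1$ is also random and independent of the other layers. We abbreviate
\[
Q=\left(\frac{n^{d+5}}{\delta}\right)^{d}.
\]

\begin{example}
The following situations are covered.
\begin{enumerate}[label=\arabic*)]
\item Take any network, for instance a trained one, and multiply each parameter by an independent factor uniformly distributed in $[1-\delta,1+\delta]$.
\item The parameters whose truncations to $p$ significant binary digits are prescribed form, up to a null set, a $2^{-p}$-box. No bound on the exponents is needed.
\item A centred Gaussian law is a mixture of uniform laws on centred intervals. Hence the bounds on expectations below hold with $\delta=1$ for independent centred Gaussian parameters with arbitrary variances.
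\end{enumerate}
\end{example}

\section{General results}\label{sec:main}

We first study a single layer of random sums, in a setting which does not mention networks. Let $q<\nu\le n$ and $n'\le n$ be positive integers, and let $B$ be a definable set with $\dim B\le d$. Let
\[
v_{ij}:B\to\R^q,\qquad 1\le i\le n',\quad 1\le j\le\nu,
\]
be continuous definable maps such that $v_{i1}(p),\dots,v_{i\nu}(p)$ span $\R^q$ for every $i$ and every $p\in B$. Let the $\xi_{ij}$ be independent random variables, each uniform on an interval of length $1$ contained in $[-1/\delta,1/\delta]$. We are interested in the random map $w=(w_1,\dots,w_{n'})$ given by
\begin{equation}\label{eq:sums}
w_i(p)=\sum_{j=1}^{\nu}\xi_{ij}v_{ij}(p).
\end{equation}

Let $S\subset\{1,\dots,\nu\}$ have $q$ elements. On the open subset of $B$ where $(v_{is})_{s\in S}$ is a basis, we define continuous functions $\rho^{S}_{isj}$ by
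\[
v_{ij}=\sum_{s\in S}\rho^{S}_{isj}\,v_{is},\qquad j\notin S .
\]
Any condition on $\rho^S_{isj}(p)$ includes the requirement that $p$ lies in this open set. Once a set $S_i$ has been chosen for each $i$, we put $\mathcal I=\{(i,s): s\in S_i\}$. For $a=(i,s)\in\mathcal I$ we then write $i(a)=i$, $\xi_a=\xi_{is}$ and $\rho_{aj}=\rho^{S_i}_{isj}$.

\begin{definition}[Reduction]\label{def:reduction}
Choose $q$-element sets $S_1,\dots,S_{n'}$, a subset $\mathcal A\subset\mathcal I$ with $|\mathcal A|\le d$, an index $j(a)\notin S_{i(a)}$ for each $a\in\mathcal A$, and a vector $c\in\R^{\mathcal I}$. Put
\[
B^+=\big\{(p,z)\in B\times\R^{\mathcal A} : \rho_{a\,j(a)}(p)=c_a\text{ for all }a\in\mathcal A\big\},
\qquad
w_i^+(p,z)=\sum_{s\in S_i}z_{(i,s)}\,v_{is}(p),
\]
where $z_a$ stands for the constant $c_a$ when $a\notin\mathcal A$. If $\dim B^+\le d$, we call $(B^+,w^+)$ a \emph{reduction} of \eqref{eq:sums}.
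\end{definition}

\begin{remark}\label{rem:tame}
A reduction is not random. Moreover $B^+$ involves at most $d(q+1)$ of the maps $v_{ij}$, and each $w_i^+$ involves at most $q$ more. So, if $B$ and the graphs of the $v_{ij}$ range in a tame collection, then $B^+$ and the graphs of the $w_i^+$ range in another tame collection, which does not depend on $n$.
\end{remark}

The next proposition is the core of the paper. Its constant does not depend on the set $\Omega$, which will encode all the layers above the one being removed.

\begin{proposition}\label{prop:layer}
Suppose that $B$ and the graphs of the $v_{ij}$ belong to a tame collection $\mathcal F$. Let $\Omega\subset B\times(\R^q)^{n'}$ be a random member of some definable family, independent of the $\xi_{ij}$. Suppose that every reduction satisfies
\begin{equation}\label{eq:hypK}
\E\,\iso\big\{(p,z)\in B^+ : (p,w^+(p,z))\in\Omega\big\}\le K .
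\end{equation}
Then
\[
\E\,\iso\big\{p\in B : (p,w(p))\in\Omega\big\}\le C\left(\frac{n^{q+4}}{\delta}\right)^{d}K,
\]
where $C$ depends only on $\mathcal F$, $d$ and $q$.
\end{proposition}

\begin{proof}
Let $Z=\{p\in B:(p,w(p))\in\Omega\}$, and put
\[
M=qn',\qquad \gamma=\frac{1}{\lceil 4qn^2/\delta\rceil}.
\]

\emph{Step 1: an open cover of $B$.} Call $S$ \emph{admissible} for $i$ at $p$ if $|\rho^S_{isj}(p)|\le1$ for all $s\in S$ and $j\notin S$. By Cramer's rule, a set $S$ maximizing $|\det(v_{is}(p))_{s\in S}|$ is admissible. Let $S_i$ be the first admissible set in lexicographic order, and put $r_{aj}=\gamma\lfloor\rho_{aj}(p)/\gamma\rfloor$. We call $\tau=((S_i),(r_{aj}))$ the \emph{label} of $p$.

The label of $p$ is determined by its pattern with respect to the sets
\[
\{\rho^S_{isj}\ge k\gamma\},\qquad\{\rho^S_{isj}\le k\gamma\},
\]
where $i,S,s,j$ take all possible values and $k$ is an integer with $|k|\le1/\gamma$. These sets belong to a tame collection depending only on $\mathcal F$ and $q$. Their number is at most $2qn^{q+2}(2/\gamma+1)\le Cn^{q+4}/\delta$. By Lemma~\ref{lem:patterns}, at most $C(n^{q+4}/\delta)^d$ labels occur.

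For each label $\tau$ that occurs, consider the open subset of $B$
\[
B_\tau=\big\{p\in B : |\rho_{aj}(p)-r_{aj}|<\gamma\text{ for all }a\in\mathcal I,\ j\notin S_{i(a)}\big\}.
\]
These sets are not random and they cover $B$. It is therefore enough to prove, for a fixed $\tau$, that
\begin{equation}\label{eq:piece}
\E\,\iso(Z\cap B_\tau)\le eK .
\end{equation}

\emph{Step 2: the expectation as an integral.} Condition on $\Omega$ and on the variables $\xi_{ij}$ with $j\notin S_i$. The remaining variables $\xi_{\mathcal I}=(\xi_a)_{a\in\mathcal I}$ are uniform in a unit cube of $\R^{\mathcal I}=\R^M$. On $B_\tau$ we have
\[
w_i(p)=\sum_{s\in S_i}z_{(i,s)}(p)\,v_{is}(p),\qquad
z_a(p)=\xi_a+\sum_{j\notin S_{i(a)}}\xi_{i(a)j}\,\rho_{aj}(p).
\]
Let $\mu_a$ be the midpoint of the range of $\xi_a$. Let $J_a$ be the open interval of length $1+2n\gamma/\delta$ centred at $\mu_a+\sum_{j\notin S_{i(a)}}\xi_{i(a)j}r_{aj}$. It depends neither on $\xi_{\mathcal I}$ nor on $\Omega$, and $z_a(p)\in J_a$ for every $p\in B_\tau$. Define
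\[
Y=\Big\{(p,z)\in B_\tau\times\prod_{a\in\mathcal I}J_a : \Big(p,\big(\textstyle\sum_{s\in S_i}z_{(i,s)}v_{is}(p)\big)_i\Big)\in\Omega\Big\}
\]
and
\[
\Psi:Y\to\R^{\mathcal I},\qquad \Psi_a(p,z)=z_a-\sum_{j\notin S_{i(a)}}\xi_{i(a)j}\,\rho_{aj}(p).
\]
The map $p\mapsto(p,z(p))$ is a homeomorphism from $Z\cap B_\tau$ onto $\Psi^{-1}(\xi_{\mathcal I})$. By Lemma~\ref{lem:area},
\begin{equation}\label{eq:integral}
\E_{\xi_{\mathcal I}}\,\iso(Z\cap B_\tau)\le\int_{Y_{[M]}}\Big|\bigwedge_{a\in\mathcal I}\Big(dz_a-\sum_{j\notin S_{i(a)}}\xi_{i(a)j}\,d\rho_{aj}\Big)\Big| .
\end{equation}

\emph{Step 3: expansion of the form.} A term in the expansion of the wedge product is specified by a subset $\mathcal A\subset\mathcal I$ and by an index $j(a)\notin S_{i(a)}$ for each $a\in\mathcal A$. It equals $\bigwedge_a d\Phi_a$ times a coefficient of absolute value at most $\delta^{-|\mathcal A|}$, where $\Phi=\Phi^{\mathcal A,j}:Y\to\R^{\mathcal I}$ is given by
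\[
\Phi_a(p,z)=\rho_{a\,j(a)}(p)\quad(a\in\mathcal A),\qquad\Phi_a(p,z)=z_a\quad(a\notin\mathcal A).
\]
The map $(\Phi_a)_{a\in\mathcal A}$ factors through $B$, so its image has dimension at most $d$. If $|\mathcal A|>d$, it is nowhere a submersion on a cell of $Y_{[M]}$, and the term vanishes. Applying Lemma~\ref{lem:area} to each of the other terms, we deduce from \eqref{eq:integral} that
\begin{equation}\label{eq:expanded}
\E_{\xi_{\mathcal I}}\,\iso(Z\cap B_\tau)\le\sum_{|\mathcal A|\le d}\ \sum_{j(\cdot)}\delta^{-|\mathcal A|}\int_{P_{\mathcal A,j}}\iso\big(\Phi^{\mathcal A,j}\big)^{-1}(c)\,dc .
\end{equation}
Here $P_{\mathcal A,j}$ is the product of the intervals $(r_{a\,j(a)}-\gamma,r_{a\,j(a)}+\gamma)$ for $a\in\mathcal A$ and $J_a$ for $a\notin\mathcal A$. It contains the image of $\Phi^{\mathcal A,j}$ and does not depend on $\Omega$.

\emph{Step 4: comparison with the reductions.} The data $(S_i)$, $\mathcal A$, $j(\cdot)$ and $c$ define a pair $(B^+,w^+)$ as in Definition~\ref{def:reduction}. By \ref{F:dim}, $\dim B^+\le(d-|\mathcal A|)+|\mathcal A|=d$ for all $c$ outside a null set, which does not depend on $\Omega$. For these $c$ the pair is a reduction.

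On the fiber $(\Phi^{\mathcal A,j})^{-1}(c)$ the coordinates $z_a$ with $a\notin\mathcal A$ are constant. Forgetting them identifies the fiber with the part of the set in \eqref{eq:hypK} where $p\in B_\tau$ and $z_a\in J_a$ for $a\in\mathcal A$. This part is open, so its isolated points are isolated in the whole set. Hence the expectation over $\Omega$ of the integrand in \eqref{eq:expanded} is at most $K$. There are at most $n^{|\mathcal A|}$ choices of $j(\cdot)$, and Tonelli's theorem gives
\[
\E\,\iso(Z\cap B_\tau)\le K\sum_{\mathcal A\subset\mathcal I}\Big(\frac{2n\gamma}{\delta}\Big)^{|\mathcal A|}\Big(1+\frac{2n\gamma}{\delta}\Big)^{M-|\mathcal A|}
=K\Big(1+\frac{4n\gamma}{\delta}\Big)^{M}\le K\Big(1+\frac1{qn}\Big)^{qn}.
\]
This proves \eqref{eq:piece}.
\end{proof}

We apply Proposition~\ref{prop:layer} to the $1$-jets of the neurons, so from now on $q=d+1$. To guarantee the spanning condition, we modify the network slightly. For $\eps>0$, let $\NN_\eps$ be obtained by adding to each pre-activation of $\Lambda_2,\dots,\Lambda_{L+1}$ a term
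\[
\eps\,(\xi'_0+\xi'_1x_1+\dots+\xi'_dx_d),
\]
where $x$ is the input of the network. The variables $\xi'$ are uniform on $[0,1]$, independent of each other and of the parameters, and drawn separately for each neuron. We use the same variables for all $\eps$. Then $\NN_\eps\to\NN$ with all derivatives, uniformly on compact sets, as $\eps\to0$.

\begin{proposition}\label{prop:jets}
Let $\mathcal S$ be a tame collection of subsets of $\R^d\times(\R^{q})^m$. Under Assumptions~\ref{as:activation} and~\ref{as:box}, every $\Sigma\in\mathcal S$ satisfies
\[
\E\,\iso\big\{x\in\R^d : (x,j^1\NN_\eps(x))\in\Sigma\big\}\le CQ^L,
\]
where $C$ depends only on $\mathcal S$, $d$, $m$, $L$ and the activations.
\end{proposition}

\begin{proof}
A parameter uniform on an interval $I$ of the box can be written as $\alpha\xi$, where $\alpha=|I|$ and $\xi$ is uniform on an interval of length $1$ contained in $[-1/\delta,1/\delta]$. When $I=\{0\}$ we take $\xi$ uniform on $[0,1]$.

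Let $1\le l\le L$, and let $u=(u_1,\dots,u_{n_l})\in(\R^q)^{n_l}$ be the jets at $x$ of the neurons of layer $l$. The jet of the $i$-th pre-activation of layer $l+1$ is a sum $w_i=\sum_j\xi_{ij}v_{ij}$, in which the $\nu=n_l+1+q$ vectors $v_{ij}$ are
\begin{equation}\label{eq:vectors}
\alpha_{i1}u_1,\ \dots,\ \alpha_{in_l}u_{n_l},\qquad\alpha_{i0}(1,0),\qquad\eps(1,0),\ \eps(x_1,e_1),\ \dots,\ \eps(x_d,e_d).
\end{equation}
Here $e_1,\dots,e_d$ is the standard basis of $\R^d$, so the last $q$ vectors form a basis of $\R^q$. The jet of the neuron itself is $\widehat\sigma_{l+1}(w_i)$, where $\widehat\sigma(t,\pi)=(\sigma(t),\sigma'(t)\pi)$ for $(t,\pi)\in\R\times\R^d$. The map $\widehat\sigma_{l+1}$ is continuous and definable.

These formulas make sense for arbitrary $x\in\R^d$ and $u\in(\R^q)^{n_l}$. Iterating them up to the output gives a random map $T_l(x,u)\in(\R^q)^m$, which depends only on the variables of the layers $l+1,\dots,L+1$. We also put $T_{L+1}(x,u)=u$. We prove the following claim by descending induction on $l$.

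\smallskip
\emph{For every tame collection $\mathcal F$ there is $C$ with the following property. Let $\dim B\le d$, let $x:B\to\R^d$ and $u_1,\dots,u_{n_l}:B\to\R^q$ be continuous, and suppose that $B$ and the graph of each of these maps belong to $\mathcal F$. Then}
\begin{equation}\label{eq:claim}
\E\,\iso\big\{p\in B : \big(x(p),T_l(x(p),u(p))\big)\in\Sigma\big\}\le CQ^{L+1-l}
\end{equation}
\emph{for all widths, all $\delta$-boxes, all $\eps>0$ and all $\Sigma\in\mathcal S$.}
\smallskip

For $l=L+1$, the set in \eqref{eq:claim} is described by $\Sigma$ and by $m+2$ members of $\mathcal F$. It ranges in a tame collection, and the claim follows from \ref{F:cells}.

Let $l\le L$ and assume the claim for $l+1$. Substituting $x(p)$ and $u(p)$ in \eqref{eq:vectors} gives continuous maps $v_{ij}:B\to\R^q$ satisfying the spanning condition. Each involves at most one of the given maps and one real parameter, so their graphs range in a tame collection depending only on $\mathcal F$. The set in \eqref{eq:claim} is $\{p:(p,w(p))\in\Omega\}$, where
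\[
\Omega=\Big\{(p,w) : \Big(x(p),\,T_{l+1}\big(x(p),(\widehat\sigma_{l+1}(w_i))_i\big)\Big)\in\Sigma\Big\}
\]
is independent of the variables of layer $l+1$.

Given a reduction $(B^+,w^+)$, define continuous maps on $B^+$ by $x^+(p,z)=x(p)$ and $u_i^+=\widehat\sigma_{l+1}\circ w_i^+$. By Remark~\ref{rem:tame}, $B^+$ and the graphs of these maps belong to a tame collection $\mathcal F^+$ which does not depend on the widths, the box, $\eps$ or the reduction. The claim for $l+1$ and $\mathcal F^+$ gives \eqref{eq:hypK} with $K=CQ^{L-l}$. Now apply Proposition~\ref{prop:layer}, with $n$ replaced by $n+m+q+1$. Since $q+4=d+5$, we obtain \eqref{eq:claim}.

Finally take $l=1$, $B=\R^d$, $x$ the identity and $u_j$ the jet of the $j$-th component of $\Lambda_1$. Each $u_j$ depends on $d+1$ real parameters, so the graphs range in one definable family. By the chain rule $T_1(x,u(x))=j^1\NN_\eps(x)$, and the proposition follows.
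\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $d$, $m$, $L$ and the activations, such that the following holds under Assumptions~\ref{as:activation} and~\ref{as:box}.
\begin{enumerate}[label=\arabic*)]
\item For every $y\in\R^m$,
\[
\E\;b\big(\NN^{-1}(y)\big)\le C\left(\frac{n^{d+5}}{\delta}\right)^{dL}.
\]
\item If $m=1$, then
\[
\E\;\sup_{y\in\R}\Big[b\big(\NN^{-1}(y)\big)+b\big(\{\NN\le y\}\big)+b\big(\{\NN\ge y\}\big)\Big]\le C\left(\frac{n^{d+5}}{\delta}\right)^{dL}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $h(t)=|t-y|^2$ in the first case and $h(t)=t$ in the second. Let
\[
f=h\circ\NN,\qquad f_\eps(x)=h(\NN_\eps(x))+\eps\,\zeta\cdot x,
\]
where $\zeta$ is uniform in $[0,1]^d$ and independent of everything else. Fix $R>0$ and $\eps>0$. Conditioning on $\NN_\eps$, we see that $f_\eps$ is almost surely Morse on $D_R$.

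The gradient of $f_\eps$ is a fixed polynomial function of $j^1\NN_\eps$, $y$ and $\eps\zeta$. So the two conditions
\[
\nabla f_\eps(x)=0,\qquad\text{and}\qquad |x|=R,\ \ \nabla f_\eps(x)\in\R x,
\]
have the form $(x,j^1\NN_\eps(x))\in\Sigma$, with $\Sigma$ in a tame collection independent of $y$, $\eps$, $\zeta$ and $R$. Non-degenerate critical points are isolated solutions. Conditioning now on $\zeta$, Proposition~\ref{prop:jets} yields $\E\,c_R(f_\eps)\le CQ^L$. Define
\[
\chi_R=\liminf_{k\to\infty}c_R(f_{1/k}),\qquad\chi=\liminf_{R\to\infty,\ R\in\mathbb N}\chi_R .
\]
By Fatou's lemma,
\begin{equation}\label{eq:chi}
\E\,\chi_R\le CQ^L,\qquad\E\,\chi\le CQ^L .
\end{equation}

Fix an outcome for which $f_{1/k}$ is Morse on $D_R$ for all positive integers $k$ and $R$. Let $s\in\R$, and let $R$ be an integer so large that $\{f\le s\}\cap D_R$ has the homotopy type of $\{f\le s\}$. By \ref{F:retract} there is $\eta>0$ such that the inclusion of $\{f\le s\}\cap D_R$ in $\{f\le s+3\eta\}\cap D_R$ is a homotopy equivalence. For large $k$ we have $|f_{1/k}-f|<\eta$ on $D_R$. Then, for $s+\eta<t<s+2\eta$,
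\[
\{f\le s\}\cap D_R\ \subset\ \{f_{1/k}\le t\}\cap D_R\ \subset\ \{f\le s+3\eta\}\cap D_R .
\]
The homology of the first set therefore injects into that of the second. By \eqref{eq:morse}, $b(\{f\le s\})\le c_R(f_{1/k})$. Letting $k$ and then $R$ tend to infinity gives $b(\{f\le s\})\le\chi$ for every $s$. The same argument for $-f$ gives $b(\{f\ge s\})\le\chi$.

These two closed definable sets cover $\R^d$, so the Mayer--Vietoris sequence gives $b(\{f=s\})\le2\chi+1$ for every $s$. Together with \eqref{eq:chi} this proves the second statement. The first one is the case $s=0$.
\end{proof}

\begin{remark}
By Markov's inequality, in any $\delta$-box the proportion of the parameters for which the complexity exceeds $tCQ^L$ is at most $1/t$. In particular, within relative distance $\delta$ of every network with scalar output there is one of the same architecture all of whose level sets have complexity at most $CQ^L$.
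\end{remark}

\section{Applications to Neural Networks}\label{sec:applications}

Throughout this section the output is scalar.

\subsection{The geometry of the equivalence classes}

We begin with the quotient of the input space, which is the central object of \cite{BeMa1}. Let $D\subset\R^d$ be a closed ball, and let $D/{\sim}$ be the space of the connected components of the level sets of $\NN|_D$. By \ref{F:retract} it is the Reeb graph of a piecewise linear function on a simply connected polyhedron, hence a finite tree \cite{EdHa10}. By its \emph{vertices} we mean its points of degree different from two.

\begin{corollary}
Under Assumptions~\ref{as:activation} and~\ref{as:box}, the expected number of vertices of $D/{\sim}$ is at most $CQ^L$, uniformly in the ball $D$.
\end{corollary}
\begin{proof}
A translation of the input changes only $\Lambda_1$, so we may take $D=D_R$. We may also assume that the tree is not a point. Each leaf is a class $X$ with a compact neighbourhood in $D$, namely the preimage of a short initial segment of its edge, on which $\NN-\NN(X)$ has a constant strict sign outside $X$. We choose these neighbourhoods pairwise disjoint. For large $k$, the function $f_{1/k}$ in the proof of Theorem~\ref{thm:main} has in each of them a local extremum relative to $D$. So there are at most $\chi_R$ leaves, and at most $2\chi_R$ vertices. We conclude by \eqref{eq:chi}.
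\end{proof}

The next two estimates concern the way in which a level set sits in the input space. The second one bounds the probability that a uniformly distributed input lies close to the decision boundary.

\begin{corollary}\label{cor:tube}
Let Assumptions~\ref{as:activation} and~\ref{as:box} hold, fix $y\in\R$ and put $Z=\NN^{-1}(y)$.
\begin{enumerate}[label=\arabic*)]
\item Let $d\ge2$, and let $\kappa$ be the Gauss--Kronecker curvature of the hypersurface $Z'=Z\cap\{\nabla\NN\ne0\}$. Then $\E\int_{Z'}|\kappa|\le CQ^L$.
\item Suppose that the activations are analytic and that almost surely $\NN\not\equiv y$. Then, for $0<r\le1$,
\[
\E\,\vol\big\{x\in[0,1]^d : \dist(x,Z)\le r\big\}\le CQ^L\,r .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For a unit vector $\theta$, let $N(\theta)$ be the number of points of $Z'$ where $\nabla\NN/|\nabla\NN|=\theta$ and $\kappa\ne0$. By the area formula, $\int_{Z'}|\kappa|=\int_{S^{d-1}}N(\theta)\,d\theta$. These points are non-degenerate solutions of the $d$ equations stating that $\NN=y$ and that the projection of $\nabla\NN$ on $\theta^\perp$ vanishes. They persist as isolated solutions when $\NN$ is replaced by $\NN_\eps$ with $\eps$ small. Proposition~\ref{prop:jets} and Fatou's lemma give $\E\,N(\theta)\le CQ^L$ uniformly in $\theta$, which proves the first statement.

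For the second, take a cubical grid of mesh $r$ with an independent uniform offset. Since $Z$ has measure zero, almost surely it contains no vertex of the grid. Consider the closed cubes of the grid which meet $Z$ and are within distance $r$ of $[0,1]^d$. In each of them choose a face of minimal dimension $k\ge1$ meeting $Z$. Then $Z$ misses the boundary of this face. So the interior of the face contains a connected component of $Z\cap H$, where $H$ is the $k$-plane spanned by the face, and each such component accounts for at most $2^d$ cubes.

There are at most $Cr^{1-d}$ relevant planes $H$. The restriction of $\NN$ to $H$ is a network with $k$ inputs which differs from $\NN$ only in its first layer, so $\E\,b_0(Z\cap H)\le CQ^L$ by Theorem~\ref{thm:main}. The expected number of cubes is thus at most $CQ^Lr^{1-d}$. Their $r$-neighbourhoods cover the set in the statement, and each has volume at most $(3r)^d$.
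\end{proof}

\begin{remark}
Corollary~\ref{cor:tube} gives polynomial bounds at fixed depth, of the kind conjectured in \cite{LeLo26}, for perturbed weights of arbitrary size. It does not settle that conjecture, which concerns every network whose hidden weights lie in a given finite set of rationals.
\end{remark}

\subsection{The role of depth}

We show that the exponent in Theorem~\ref{thm:main} must grow linearly with $L$, even for $\delta=1/2$. The construction folds the input repeatedly, as in \cite{BiSc14,MPCB14,Te16}, with geometrically spaced thresholds which make it insensitive to relative errors. In this subsection and in the next one, $\sigma(t)=1/(1+e^{-t})$.

\begin{proposition}\label{prop:lower}
Let $n\ge d$. There is a $\frac12$-box for all the parameters of a sigmoid network with $d$ inputs, $L$ hidden layers and width at most $n$, such that every network in the box satisfies
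\[
b_0\big(\NN^{-1}(1/2)\big)\ge\big\lceil\lfloor n/d\rfloor/2\big\rceil^{d(L-1)}\ge\Big(\frac{n}{4d}\Big)^{d(L-1)} .
\]
\end{proposition}
\begin{proof}
We first build a block with one input $s$ and $h=\lfloor n/d\rfloor$ neurons in each layer. Put $\omega_i=100^{h-i+1}$ and $t_i=10/\omega_i$ for $0\le i\le h$, so that $t_{i-1}=1/(10\,\omega_i)$. Let $\eta=(100\,dh\,\omega_1^h)^{-1}$, and choose $T$ with $\sigma(-T/2)\le\eta$. We call a neuron \emph{off} where its value is at most $\eta$, and \emph{on} where it is at least $1-\eta$. Below, each symbol $\xi$ denotes an arbitrary number in $[1,2]$.

The $i$-th neuron of the first layer has pre-activation $T(\xi_{i1}\omega_is-\xi_{i0})$. If $y_1,\dots,y_h$ are the neurons of a layer and $y_0=1$, the $i$-th neuron of the next layer has pre-activation
\[
g_i=T\sum_{j=0}^h(-1)^{j+1}\xi_{ij}\,\omega_i^j\,y_j .
\]
A \emph{run} of a layer is a sequence of intervals $I_1,\dots,I_h$, ordered from left to right and with disjoint interiors, with the following property. On $I_k$, the neurons $y_j$ with $j<k$ are on and those with $j>k$ are off, while $y_k$ is off at the left end and on at the right end.

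Let $k$ be odd. On the interval $I_k$ of a run,
\[
\frac{g_i}{T\omega_i^{k-1}}=\xi_{ik}\omega_iy_k-\xi_{i,k-1}y_{k-1}+E,\qquad|E|\le\frac{2}{99}+2h\,\omega_1^h\eta<\frac1{10}.
\]
This is less than $-1/2$ where $y_k\le t_{i-1}$, and greater than $1/2$ where $y_k\ge t_i$. So the $i$-th neuron of the next layer is off in the first case and on in the second. Now $\eta\le t_0<\dots<t_h\le1-\eta$. Let $I'_i\subset I_k$ end at the first point where $y_k=t_i$, and begin at the last earlier point where $y_k=t_{i-1}$. Then $I'_1,\dots,I'_h$ is a run of the next layer.

Each run therefore produces $\lceil h/2\rceil$ runs of the next layer, one after the other. The same estimate, with $s$ in place of $y_k$, shows that the intervals $[t_{i-1},t_i]$ form a run of the first layer. Hence layer $L$ has $P=\lceil h/2\rceil^{L-1}$ runs. Its first neuron $\varphi$ is off at points $s_1,\dots,s_P$ and on at points $s'_1,\dots,s'_P$, with $s_1<s'_1<\dots<s_P<s'_P$.

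Take one block for each coordinate, and let $\NN(x)=\sum_{k=1}^d\xi_k\varphi_k(x_k)$. Consider the hyperplanes on which some $x_k$ equals one of the points $s'_i$ of the $k$-th block. On these hyperplanes $\NN\ge1-\eta>1/2$. At least $P^d$ of the open cells which they cut out contain a point where every $\varphi_k$ is off, and there $\NN\le2d\eta<1/2$. Each such cell contains a component of $\NN^{-1}(1/2)$. Finally, as the numbers $\xi$ range in $[1,2]$, the parameters range in a $\frac12$-box.
\end{proof}

For $d=1$ and $n=3$, the construction with $\ell$ hidden layers gives a function $F_\ell$ which is alternately below and above $1/2$ at $2^\ell$ ordered points. Counting oscillations, as Telgarsky did for piecewise polynomial activations \cite{Te16}, we obtain a separation which needs no bound on the size of the weights.

\begin{corollary}
Consider networks with one input, $L$ hidden layers, width at most $n$ and fixed smooth definable activations. Suppose that at least half of the networks in some $\delta$-box are strictly on the same side of $1/2$ as $F_\ell$ at these $2^\ell$ points. Then $n\ge c\,\delta^{1/6}\,2^{\ell/(6L)}$, where $c>0$ depends only on $L$ and on the activations.
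\end{corollary}
\begin{proof}
For such a network $b_0(\NN^{-1}(1/2))\ge2^\ell-1$. Theorem~\ref{thm:main} gives $(2^\ell-1)/2\le C(n^6/\delta)^L$.
\end{proof}

\subsection{The perturbation cannot be removed}\label{sub:worst}

We use the failure of the real $\tau$-conjecture \cite[Section 5.1]{Tau26} in the following form. For every $c$ there is a nonzero real polynomial $f=\sum_{i=1}^k\prod_{j=1}^rf_{ij}$ in one variable, where each $f_{ij}$ has at most $t$ monomials, with more than $(2krt)^c$ distinct real roots. No other result of this paper depends on it.

\begin{proposition}
For sigmoid networks with one input, three hidden layers and width at most $n$, the largest number of equivalence classes with the same output is not bounded by any polynomial in $n$.
\end{proposition}
\begin{proof}
Let $f$ be as above, with $N$ distinct real roots. After replacing $f(x)$ by $f(-x)$ if necessary, the function $F(s)=f(e^s)$ has at least $(N-1)/2$ zeros. For at least half of them, $F$ has one and the same sign immediately to the right. For a small $y$ of that sign, $F-y$ has at least $(N-1)/4$ sign changes, and so does any function close enough to it on a large interval. It remains to show that $F$ is a locally uniform limit of networks with three hidden layers and width at most $2kr^2t$.

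Since $e^T\sigma(z-T)\to e^z$ locally uniformly as $T\to\infty$, we may use the exponential as activation. With $krt$ neurons in the first layer, each $F_{ij}(s)=f_{ij}(e^s)$ is a linear combination of their outputs. The polynomials of degree at most $r$ in $F_{ij}$ are limits, as $\eta\to0$, of linear combinations of the functions $e^{p\eta F_{ij}}$ with $0\le p\le r$. This takes $kr(r+1)$ neurons in the second layer.

Let $\lambda(z)=\sum_{p=1}^r(-1)^{p-1}z^p/p$. Then
\[
G_i(z)=\exp\Big(\sum_{j=1}^r\lambda(zF_{ij})\Big)=\prod_{j=1}^r(1+zF_{ij})+O(z^{r+1}).
\]
So $\prod_jF_{ij}$ is the coefficient of $z^r$ in $G_i$. It is a limit of finite differences of $G_i(0),G_i(\eta),\dots,G_i(r\eta)$, and each of these values is approximated by one neuron of the third layer. This takes $k(r+1)$ neurons.
\end{proof}

\section{Conclusions}

We have bounded the number and the topology of the equivalence classes of a smooth network, for weights of arbitrary size known up to a relative error. In fixed input dimension the answer has the same form as for piecewise linear networks: it is polynomial in the width, with an exponent proportional to the depth. Sigmoid networks which violate every such bound exist, but they cannot fill a fixed proportion of a box whose relative size is inverse polynomial in the width.

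Three points are left open. The exponent of $n$ lies between $d(L-1)$ and $d(d+5)L$, and we do not know its true dependence on $d$. The factor $\delta^{-dL}$ is not claimed to be sharp, and for specific analytic activations it may be possible to replace it by a power of $\log(1/\delta)$. Lastly, the proof uses the independence of the weights entering different neurons. It therefore does not cover convolutional layers, in which weights are shared.

\begin{thebibliography}{99}

\bibitem{HaRa17} M. Hauser, A. Ray, Principles of Riemannian geometry in neural networks, in: Advances in Neural Information Processing Systems 30, 2017.

\bibitem{BeMa1} A. Benfenati, A. Marta, A singular Riemannian geometry approach to Deep Neural Networks I. Theoretical foundations, Neural Networks 158 (2023) 331--343; arXiv:2201.09656.

\bibitem{BeMa2} A. Benfenati, A. Marta, A singular Riemannian geometry approach to Deep Neural Networks II. Reconstruction of 1-D equivalence classes, Neural Networks 158 (2023) 344--358.

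\bibitem{BiSc14} M. Bianchini, F. Scarselli, On the complexity of neural network classifiers: a comparison between shallow and deep architectures, IEEE Trans. Neural Netw. Learn. Syst. 25 (2014) 1553--1565.

\bibitem{MPCB14} G. Mont\'ufar, R. Pascanu, K. Cho, Y. Bengio, On the number of linear regions of deep neural networks, in: Advances in Neural Information Processing Systems 27, 2014.

\bibitem{Te16} M. Telgarsky, Benefits of depth in neural networks, in: Conference on Learning Theory, 2016.

\bibitem{ErGr24} E. Ergen, M. Grillo, Topological expressivity of ReLU neural networks, in: Conference on Learning Theory, 2024.

\bibitem{Gh26} B. Gharesifard, On the topology of neural network superlevel sets, arXiv:2603.02973.

\bibitem{Kh91} A. G. Khovanskii, Fewnomials, Translations of Mathematical Monographs 88, American Mathematical Society, 1991.

\bibitem{LeLo26} P. Lezeau, M. Lotz, Tubular neighbourhoods of Pfaffian sets and applications to neural networks, arXiv:2607.08370.

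\bibitem{Kr26} A. Kratsios, G. Cousins, H. S\'aez de Oc\'ariz Borde, B. J. Kim, S. Brugiapaglia, Every feedforward neural network definable in an o-minimal structure has finite sample complexity, arXiv:2605.07097.

\bibitem{Ko11} P. Koiran, Shallow circuits with high-powered inputs, in: Innovations in Computer Science, 2011.

\bibitem{Tau26} A disproof of the $\tau$-conjecture for Newton polygons, preprint, arXiv:2612.49731.

\bibitem{SpTe04} D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385--463.

\bibitem{BET19} P. B\"urgisser, A. A. Erg\"ur, J. Tonelli-Cueto, On the number of real zeros of random fewnomials, SIAM J. Appl. Algebra Geom. 3 (2019) 721--732.

\bibitem{BrBu20} I. Briquel, P. B\"urgisser, The real tau-conjecture is true on average, Random Structures Algorithms 57 (2020) 279--303.

\bibitem{HaRo19} B. Hanin, D. Rolnick, Complexity of linear regions in deep networks, in: International Conference on Machine Learning, 2019.

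\bibitem{EdKo95} A. Edelman, E. Kostlan, How many zeros of a random polynomial are real?, Bull. Amer. Math. Soc. 32 (1995) 1--37.

\bibitem{AwKl08} B. Awerbuch, R. Kleinberg, Online linear optimization and adaptive routing, J. Comput. System Sci. 74 (2008) 97--114.

\bibitem{vdD98} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

\bibitem{Co00} M. Coste, An Introduction to O-minimal Geometry, Istituti Editoriali e Poligrafici Internazionali, Pisa, 2000.

\bibitem{Wi96} A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996) 1051--1094.

\bibitem{Sp99} P. Speissegger, The Pfaffian closure of an o-minimal structure, J. Reine Angew. Math. 508 (1999) 189--211.

\bibitem{Ba10} S. Basu, Combinatorial complexity in o-minimal geometry, Proc. London Math. Soc. 100 (2010) 405--428.

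\bibitem{JoLa10} H. R. Johnson, M. C. Laskowski, Compression schemes, stable definable families, and o-minimal structures, Discrete Comput. Geom. 43 (2010) 914--926.

\bibitem{GoMa88} M. Goresky, R. MacPherson, Stratified Morse Theory, Springer, 1988.

\bibitem{EdHa10} H. Edelsbrunner, J. Harer, Computational Topology: An Introduction, American Mathematical Society, 2010.

\end{thebibliography}

\end{document}
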